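\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,d}
\newcommand{\hth}{\widehat\theta_n}
\newcommand{\hC}{\widehat C_n}
\newcommand{\tC}{\widetilde C_n}

\title{Exact conditions for the asymptotic normality of minimum cumulative power divergence estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric distribution function can be fitted by minimizing its cumulative power divergence from the empirical one. Okhrin and Zografos proved asymptotic normality for a positive power, a finite integration measure and a model with three dominated derivatives. We allow every power $a>-1$ and every $\sigma$-finite measure, and require only one derivative, in quadratic mean, at the true parameter. A condition on the lower tail is added when $a\le0$. In this setting we determine exactly which powers and measures give a normal limit. The limit holds in all such models if and only if the divergence between the empirical and true distribution functions is $O_P(1/n)$. It holds in all such models that are also Lipschitz if and only if a weighted Hardy inequality is satisfied. For Lebesgue measure on the line and $a\ge0$, this inequality reduces to explicit tail bounds. We also treat data-driven powers and rank-based estimation of copulas. For positive powers the true copula may be arbitrary. For the Gumbel, Clayton, Frank and Marshall--Olkin families with positive dependence, all $a>-1$ are covered, including the cumulative Kullback--Leibler case.
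\end{abstract}

\section{Introduction}\label{sec:intro}

Matching a parametric cumulative distribution function (CDF) to the empirical CDF is attractive when likelihood methods are awkward. The model may have a singular component, its support may move with the parameter, or its density may be hard to evaluate. The first two features usually also destroy the higher parameter derivatives of the CDF. In addition, the most natural integration measure, Lebesgue measure on the real line, is infinite. It is therefore useful to know how much smoothness a normal limit requires, and which losses and measures are compatible with it.

For the squared loss there is a classical theory. \citet{bolthausen1977}, \citet{pollard1980} and \citet{millar1984} derive the limit law of minimum distance estimators from differentiability of the model in norm. Infinite measures $\mu$ are commonly admitted under the condition $\int F(1-F)\dd\mu<\infty$; see \citet{koul2002}. The cumulative power divergence of \citet{zografos2023}, modelled on the density power divergence of \citet{basu1998}, embeds the squared loss at $a=1$ in a family indexed by a power $a$. A univariate variant of its Kullback--Leibler member, $a=0$, is analysed through estimating equations by \citet{mehrali2021}.

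This paper identifies the exact conditions on the power and the measure. We call a model differentiable if $\theta\mapsto F_\theta^{(1+a)/2}$ has a nonsingular derivative in $L_2(\mu)$ at the true parameter. For $a\le0$ we also restrict how far the model CDF may fall below the true one. The estimator is asymptotically normal in every such model exactly when $n$ times the divergence at the true parameter is bounded in probability. If the models are also Lipschitz, the exact condition is weaker: a Hardy operator must be bounded. Both equivalences hold for all $a>-1$ and in every dimension. When either condition fails, we construct a model of the corresponding class in which the estimator is not even $\sqrt n$-consistent.

For copulas, rank-based minimum distance estimators are studied by \citet{tsukahara2005}, and power losses integrated against the empirical copula by \citet{eguchi2025}. Uniform convergence of the empirical copula process uses continuous partial derivatives \citep{segers2012}, and the unweighted $L_p$ theory of \citet{bucher2014} uses their continuity almost everywhere. The weighted theory of \citet{berghaus2017} imposes bounds on second derivatives. Our result for positive powers places no smoothness assumption on the true copula.

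The work we build on most directly is \citet{okhrin2026}. They obtain consistent and asymptotically normal local solutions for fixed $a>0$ and finite $\mu$, assuming a positive CDF with three dominated parameter derivatives. Their limit theorems are special cases of ours. At $a=1$, the sufficiency of our first condition is the classical result recalled above. Our sufficiency proof for Lipschitz models adapts the argument of \citet[Theorem~5.23]{vaart1998}. Working with a root of the model follows \citet{lecam1970}, and truncating ratios from below is familiar from likelihood theory \citep{wong1995}. The univariate criterion for Hardy's inequality is that of \citet{muckenhoupt1972}. To our knowledge, the necessity of the two conditions is new even for the squared loss.

The criterion and the two conditions are introduced in Section~\ref{sec:criterion}. The main theorems are in Section~\ref{sec:asymptotic}. Section~\ref{sec:copulas} treats copulas and compares our assumptions with those of \citet{okhrin2026}. Section~\ref{sec:conclusion} discusses the scope of the results, and Appendix~\ref{sec:proofs} contains the proofs.

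\section{The cumulative power criterion}\label{sec:criterion}

\subsection{The divergence and its empirical version}

Fix $a>-1$, put $b=(1+a)/2$, and let $\mu$ be a $\sigma$-finite Borel measure on $\R^m$. We write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $|\cdot|$ for the Euclidean norm. For $z,t\ge0$ and CDFs $G,F$, define
\begin{equation}\label{eq:div}
D(z,t)=\int_t^z(z-v)v^{a-1}\dd v,\qquad
\D(G,F)=\int D(G,F)\dd\mu,\qquad
\rho(G,F)=\frac1b\|G^b-F^b\|.
\end{equation}
All three take values in $[0,\infty]$. For $a>0$, $(1+a)\D$ is the cumulative power divergence, and for $a=0$, $D(z,t)=z\log(z/t)+t-z$. We stop at $-1$ because $D(0,t)=\infty$ for all $t>0$ when $a\le-1$.

Let $\{F_\theta:\theta\in\Theta\subseteq\R^p\}$ be a family of CDFs on $\R^m$, and let $\theta_0$ be interior to $\Theta$. Let $X,X_1,X_2,\ldots$ be independent with CDF $F_0=F_{\theta_0}$, and let $G_n$ be the empirical CDF of $X_1,\ldots,X_n$. We assume throughout that the criterion is finite at the true parameter:
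\begin{equation}\label{eq:finite}
\D(G_1,F_0)<\infty\quad\text{almost surely}.
\end{equation}
By convexity, the same then holds for every $G_n$. A \emph{sequence of minimizers} is a sequence of estimators $\hth\in\mathcal N$ such that
\begin{equation}\label{eq:estimator}
\D(G_n,F_{\hth})\le\inf_{\theta\in\mathcal N}\D(G_n,F_\theta)+o_P(1/n),
\end{equation}
where $\mathcal N\subseteq\Theta$ is a fixed neighborhood of $\theta_0$. The minimizers are \emph{global} if $\mathcal N=\Theta$. Outer probability is used where measurability is in question.

\subsection{Two conditions on the power and the measure}

Let $S=\{x:F_0(x)>0\}$. Neither of the following conditions involves the parametric family.

\begin{description}
\item[\textbf{(T)}] $n\D(G_n,F_0)=O_P(1)$.
\item[\textbf{(H)}] There is a finite constant $A$ such that, whenever $Es(X)=0$ and $Es(X)^2<\infty$,
\[
\int_S\Big\{\int_{y\le x}s(y)\dd F_0(y)\Big\}^2F_0(x)^{a-1}\dd\mu(x)\le A^2\,Es(X)^2.
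\]
\end{description}

To relate them, put
\[
K(y,x)=\{\ind(y\le x)-F_0(x)\}F_0(x)^{b-1}\ind_S(x),\qquad Hs(x)=E\{s(X)K(X,x)\}.
\]
The Hardy inequality \textbf{(H)} says that $H$ is bounded from $L_2(F_0)$ to $L_2(\mu)$. The squared Hilbert--Schmidt norm of $H$ is
\[
\kappa=\int_SF_0^a(1-F_0)\dd\mu.
\]
Let $d\nu=\ind_SF_0^{a-1}d\mu$, and let $N=N_-+N_+$, where
\[
N_-(y)=\nu\{x:y\le x,\ F_0(x)\le\tfrac12\},\qquad
N_+(y)=\nu\{x:y\not\le x,\ F_0(x)>\tfrac12\}.
\]
We use the convention $0\cdot\infty=0$.

\begin{proposition}[Explicit forms of the conditions]\label{prop:conditions}\leavevmode
\begin{enumerate}
\item[(i)] Condition \textbf{(T)} is equivalent to $\rho(G_n,F_0)=O_P(n^{-1/2})$. It implies $\kappa<\infty$, and hence \textbf{(H)}. If $a\le1$ or $m=1$, it is equivalent to $\kappa<\infty$. If $a>1$, it follows from $\int F_0(1-F_0)\dd\mu<\infty$.
\item[(ii)] Condition \textbf{(H)} holds if $\sup_{t>0}tP\{N(X)>t\}<\infty$. For $m=1$ this is also necessary, and it is equivalent to
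\begin{equation}\label{eq:muck}
\sup_y\big\{F_0(y)N_-(y)+P(X\ge y)N_+(y)\big\}<\infty.
\end{equation}
\item[(iii)] Let $\mu$ be Lebesgue measure on $\R$ and $a\ge0$. Then \textbf{(H)} holds if and only if, as $x\to\infty$, $1-F_0(x)=O(1/x)$ and
\[
\begin{cases}
F_0(-x)=O(x^{-1/a}),&a>0,\\
F_0(-x-\ell)\le F_0(-x)/2\ \text{ eventually, for some fixed }\ell>0,&a=0.
\end{cases}
\]
These tail bounds also imply \eqref{eq:finite}.
\end{enumerate}
\end{proposition}

In particular, \textbf{(T)} holds whenever $\mu$ is finite and $a\ge0$. The two conditions can differ substantially. For the Kullback--Leibler criterion with Lebesgue measure on $\R$, \textbf{(T)} fails for every distribution that is unbounded below, while \textbf{(H)} holds for every log-concave distribution.

\section{Consistency and asymptotic normality}\label{sec:asymptotic}

Put
\[
\xi_\theta=\frac{F_\theta^b-F_0^b}{b},\qquad
\lambda_\theta=\ind(F_\theta<F_0/2)\int_{F_\theta}^{F_0/2}t^{a-1}\dd t.
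\]
The conditions on the model are as follows.

\begin{description}
\item[\textbf{(C1)}] There is $\eta\in L_2(\mu)^p$ with $\|\xi_\theta-(\theta-\theta_0)^\top\eta\|=o(|\theta-\theta_0|)$, and $I_a=\int\eta\eta^\top\dd\mu$ is positive definite.
\item[\textbf{(C2)}] If $a\le0$, then $E\min\{1,\int\ind(X\le x)\lambda_\theta(x)\dd\mu(x)\}=o(|\theta-\theta_0|^2)$.
\item[\textbf{(L)}] There is $\Lambda\in L_2(\mu)$ such that $|\xi_\theta-\xi_{\theta'}|\le\Lambda|\theta-\theta'|$ for $\theta,\theta'$ near $\theta_0$. If $m=1$, we require only that $\|\xi_\theta-\xi_{\theta'}\|\le c|\theta-\theta'|$ there, for some constant $c$.
\end{description}

A sufficient condition for \textbf{(C2)} is
\begin{equation}\label{eq:C2strong}
\int F_0\lambda_\theta\dd\mu=o(|\theta-\theta_0|^2).
\end{equation}
The first theorem needs none of these conditions.

\begin{theorem}[Consistency of global minimizers]\label{thm:consistency}
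Under \textbf{(T)}, global minimizers satisfy $\rho(F_{\hth},F_0)=O_P(n^{-1/2})$. They satisfy $\rho(F_{\hth},F_0)=o_P(1)$ if $E\D(G_1,F_0)<\infty$, and also if $m=1$ and \textbf{(H)} holds. In each case $\hth\to\theta_0$ in probability, provided that $\inf_{|\theta-\theta_0|>\zeta}\rho(F_\theta,F_0)>0$ for every $\zeta>0$.
\end{theorem}

Set $\psi(y)=\int K(y,x)\eta(x)\dd\mu(x)$ and $B_a=E\{\psi(X)\psi(X)^\top\}$.

\begin{theorem}[Asymptotic normality]\label{thm:normality}
Assume \textbf{(C1)} and \textbf{(C2)}. Assume also either \textbf{(T)}, or both \textbf{(H)} and \textbf{(L)}. Then $B_a$ is finite, and there is $\delta>0$ such that every sequence of minimizers with $P(|\hth-\theta_0|\le\delta)\to1$ satisfies
\begin{equation}\label{eq:normal}
\sqrt n(\hth-\theta_0)=I_a^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)+o_P(1)
\overset{\mathcal L}{\longrightarrow}N_p(0,I_a^{-1}B_aI_a^{-1}).
\end{equation}
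\end{theorem}

The conclusion applies to consistent global minimizers and to all minimizers over a sufficiently small fixed ball. The next theorem shows that neither \textbf{(T)} nor \textbf{(H)} can be weakened, for any choice of power, measure and true distribution.

\begin{theorem}[Necessity]\label{thm:necessity}
Let $a>-1$, $\mu$ and $F_0$ satisfy \eqref{eq:finite}.
\begin{enumerate}
\item[(i)] If \textbf{(H)} fails, there is a one-parameter model through $F_0$ that satisfies \textbf{(C1)}, \textbf{(C2)} and \textbf{(L)}, and in which no sequence of minimizers is $\sqrt n$-consistent.
\item[(ii)] If \textbf{(T)} fails, there is a one-parameter model through $F_0$ that satisfies \textbf{(C1)} and \textbf{(C2)}, and in which no sequence of minimizers is $\sqrt n$-consistent.
\end{enumerate}
Thus the conclusion of Theorem~\ref{thm:normality} holds for all models with \textbf{(C1)} and \textbf{(C2)} if and only if \textbf{(T)} holds. It holds for all of them that satisfy \textbf{(L)} if and only if \textbf{(H)} holds.
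\end{theorem}

For examples, take Lebesgue measure on $\R$ and a location family $F_\theta(x)=F_0(x-\theta)$ with $\theta_0=0$. Conditions \textbf{(C1)} and \textbf{(L)} hold when $F_0^b$ is absolutely continuous with a square-integrable derivative. Theorem~\ref{thm:normality} therefore covers the Cauchy family for $a\ge1$. It also covers the logistic family at $a=0$, where $\lambda_\theta=0$ for small $\theta$. In both cases \textbf{(T)} fails.

Next let $F_0(x)=1-\exp(-x_+^r)$ with $r\ge1$, so that the support moves with $\theta$. The theorem applies for all $a>0$. At $a=0$ and $1<r<2$, the conditions \textbf{(C1)}, \textbf{(L)} and \textbf{(T)} still hold. However, the criterion is infinite for $\theta>\min_iX_i$, and $\sqrt n\min_iX_i\to0$ in probability. Since $B_0>0$, \eqref{eq:normal} is false. Hence \textbf{(C2)} cannot be omitted.

The power may also be selected from the data.

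\begin{corollary}[Data-driven power]\label{cor:power}
Suppose that \textbf{(C1)}, \textbf{(C2)} and \textbf{(T)} hold at some power $a_0\in(-1,1)$. Let $\widehat a_n\in[a_0,1]$ be statistics that converge in probability, at any rate, to a constant $a$. Then consistent minimizers of the criterion with power $\widehat a_n$ satisfy \eqref{eq:normal}.
\end{corollary}

\section{Copula estimation and related results}\label{sec:copulas}

\subsection{Estimated margins}

Let $\mu$ be Lebesgue measure on $[0,1]^m$ and let $F_\theta=C_\theta$ be copulas. The observations have continuous margins and copula $C_0$, and $U_i$ denotes the vector of marginal probability integral transforms of the $i$th observation. With known margins, Section~\ref{sec:asymptotic} applies to the $U_i$. With unknown margins, we replace $G_n$ in \eqref{eq:estimator} by the empirical CDF $\hC$ of the rank vectors divided by $n+1$.

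Every copula is Lipschitz, so its coordinate derivatives $\dot C_{0,j}$ exist almost everywhere. Define
\[
\psi^{rank}(y)=\int_S\Big[\ind(y\le u)-C_0(u)-\sum_{j=1}^m\dot C_{0,j}(u)\{\ind(y_j\le u_j)-u_j\}\Big]C_0(u)^{b-1}\eta(u)\dd u.
\]
We call $C_0$ \emph{left tail decreasing} if $C_0(u)/u_j$ is nonincreasing in $u_j$ for each $j$.

\begin{proposition}[Rank-based estimation]\label{prop:copula}
Assume \textbf{(C1)}. If $-1<a\le0$, assume also \eqref{eq:C2strong} and that $C_0$ is left tail decreasing. Then rank-based global minimizers satisfy $\rho(C_{\hth},C_0)=O_P(n^{-1/2})$. Moreover, the conclusion of Theorem~\ref{thm:normality} holds for the rank-based criterion, with $\psi^{rank}(U_i)$ in place of $\psi(X_i)$ in \eqref{eq:normal} and in $B_a$.
\end{proposition}

The assumptions are easy to check in common families. Write $\Pi(u)=\prod_ju_j$ and $\ell=1-\log\Pi$. Suppose that $\log C_\theta(u)$ is differentiable at $\theta_0$ for almost every $u$, with linearly independent parameter derivatives, and that near $\theta_0$
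\begin{equation}\label{eq:loglip}
C_\theta\ge\Pi,\qquad|\log C_\theta-\log C_0|\le c|\theta-\theta_0|\,\ell.
\end{equation}
Dominated convergence gives \textbf{(C1)}. For $a\le0$ we have $C_0\lambda_\theta\le c'|\theta-\theta_0|^3\Pi^a\ell^3$, because $\lambda_\theta=0$ unless $c|\theta-\theta_0|\ell>\log2$. This gives \eqref{eq:C2strong}.

With $x_j=-\log u_j$, the function $-\log C_\theta$ of the bivariate Gumbel, Clayton and Marshall--Olkin families is, respectively,
\[
(x_1^\theta+x_2^\theta)^{1/\theta},\qquad
\theta^{-1}\log(e^{\theta x_1}+e^{\theta x_2}-1),\qquad
x_1+x_2-\min(\theta_1x_1,\theta_2x_2).
\]
Each is locally Lipschitz in $\theta$ with constant $c(x_1+x_2)$. For the Frank family, $C_\theta/\Pi$ extends to a positive smooth function of $\theta>0$ and $u\in[0,1]^2$. All four families are left tail decreasing under positive dependence. Proposition~\ref{prop:copula} therefore applies for every $a>-1$ when $\theta_0>1$ (Gumbel), $\theta_0>0$ (Clayton, Frank) or $\theta_0\in(0,1)^2$ (Marshall--Olkin).

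\subsection{Relationship with Okhrin and Zografos}

\citet{okhrin2026} take $a>0$ and $\mu$ finite, so \textbf{(T)} holds and \textbf{(C2)} is void. They assume an integrable envelope, uniform in $z\in[0,1]$, for the parameter Hessian of $(1+1/a)F_\theta^az-F_\theta^{1+a}$. At $z=F_\theta(x)$ this Hessian equals $-(1+a)\nabla\xi_\theta\nabla\xi_\theta^\top$. Dominated convergence and their nonsingularity assumption then give \textbf{(C1)}, with $\eta=F_0^{b-1}\nabla F_{\theta_0}$, and our $I_a$ and $B_a$ coincide with theirs. Under their assumptions the criterion is strictly convex on a small ball with probability tending to one, so consistent roots minimize it there. Their Theorems~1 and~2 and their Proposition~3 thus follow from Theorem~\ref{thm:normality} and Proposition~\ref{prop:copula}.

The case $a=0$, which they include only in simulations, is now covered for all three families they simulate. The Marshall--Olkin family is covered as well, although it violates both their parameter smoothness assumptions and the condition of \citet{segers2012}.

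\section{Concluding remarks}\label{sec:conclusion}

The asymptotic behavior of the estimator is governed by the operator $H$. For Lipschitz models it must be bounded. For models that are merely differentiable, and $a\le1$ or $m=1$, it must be Hilbert--Schmidt. Higher parameter derivatives, a fixed support and a finite measure are not needed.

These equivalences concern classes of models. A particular model may have an asymptotically normal estimator although \textbf{(H)} fails, and we do not claim that \textbf{(C2)} is necessary in each model. All results assume correct specification. For the rank-based criterion with $a\le0$ our condition on the copula is only sufficient, and finding the exact condition remains open.

\appendix
\section{Proofs of the asymptotic results}\label{sec:proofs}

We take $\theta_0=0$, write $\|\cdot\|_2$ for the norm of $L_2(F_0)$, and let $c$ denote positive constants that may change from line to line. Almost surely, $G_n=0$ almost everywhere off $S$. Put
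\[
Y_n=\sqrt n(G_n-F_0)F_0^{b-1}\ind_S=\frac1{\sqrt n}\sum_{i=1}^nK(X_i,\cdot),\qquad E\|Y_n\|^2=\kappa.
\]

We begin with bounds on the loss. The ratio $D(z,1)/(z^b-1)^2$ extends to a positive continuous function on $[0,\infty)$. Its limit at infinity is $1/\{a(1+a)\}$ for $a>0$ and is infinite otherwise. By homogeneity,
\begin{equation}\label{eq:compare}
\rho(G,F)^2\le c\,\D(G,F),\qquad\text{and}\qquad\D(G,F)\le c\,\rho(G,F)^2\ \text{ if }a>0.
\end{equation}
Also $D(z,t)=(z-t)^2\int_0^1(1-v)\{t+v(z-t)\}^{a-1}\dd v$. This is at most $c(z-t)^2t^{a-1}$ for $a\le1$, and at most $(z-t)^2\max(z,t)^{a-1}$ for $a>1$. For $m=1$, the inequality of \citet{daniels1945} states that
\begin{equation}\label{eq:daniels}
P\Big(\sup_SG_n/F_0>t\Big)\le1/t.
\end{equation}
Consequently,
\begin{equation}\label{eq:upper}
n\D(G_n,F_0)\le O_P(1)\,\|Y_n\|^2\qquad\text{if }a\le1\text{ or }m=1.
\end{equation}

Let $q=F_0^b(1-F_0)$. Since $q\le c|G_1^b-F_0^b|$, \eqref{eq:finite} and \eqref{eq:compare} give $q\in L_2(\mu)$. Direct calculation shows that
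\begin{equation}\label{eq:absK}
|K(y,\cdot)|=(1-2F_0)K(y,\cdot)+2q,\qquad E|K(X,\cdot)|=2q.
\end{equation}
Hence, for every $e\in L_2(\mu)$, the function $H^*e(y)=\int K(y,x)e(x)\dd\mu(x)$ is $F_0$-integrable and centered, and
\begin{equation}\label{eq:dual}
E\{s(X)H^*e(X)\}=\int e\,Hs\dd\mu\qquad\text{for bounded }s.
\end{equation}
Under \textbf{(H)} it follows that $\|H^*e\|_2\le A\|e\|$. By \eqref{eq:absK}, $\int|K(X,\cdot)e|\dd\mu$ then has a finite second moment too.

\subsection{Proof of Proposition~\ref{prop:conditions}}

(i) By \eqref{eq:compare}, \textbf{(T)} implies that $Z_n=\sqrt n\rho(G_n,F_0)$ is bounded in probability. Assume the latter. Let $S'$ be a set of finite measure on which $F_0$ is bounded away from zero. By the Glivenko--Cantelli theorem, $\|Y_n\ind_{S'}\|\le2Z_n$ eventually. By the central limit theorem in $L_2(\mu)$, $Y_n\ind_{S'}$ converges in law to a Gaussian element $Y$. Its covariance eigenvalues $\sigma_j^2$ have sum $\kappa'=\int_{S'}F_0^a(1-F_0)\dd\mu$. Thus
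\[
0<\liminf_nEe^{-4Z_n^2}\le Ee^{-\|Y\|^2}=\prod_j(1+2\sigma_j^2)^{-1/2}\le(1+2\kappa')^{-1/2}.
\]
Letting $S'\uparrow S$ gives $\kappa<\infty$, and the Cauchy--Schwarz inequality gives \textbf{(H)} with $A^2=\kappa$.

If $a\le1$ or $m=1$, then $\kappa<\infty$ implies \textbf{(T)} by \eqref{eq:upper}. If $a>1$, then $Z_n=O_P(1)$ implies \textbf{(T)} by \eqref{eq:compare}. The last assertion follows from $D(z,t)\le(z-t)^2$ on $[0,1]^2$.

(ii) Suppose that $P\{N(X)>t\}\le c_0/t$. Let $O_x$ be $\{y:y\le x\}$ if $F_0(x)\le1/2$, and its complement otherwise. Then $N(y)=\nu\{x:y\in O_x\}$. Let primes indicate evaluation at an independent copy of $X$. For centered $s$,
\[
\|Hs\|^2=\int\{Es\ind_{O_x}\}^2\dd\nu(x)\le E\{|ss'|\min(N,N')\}\le E\big\{s^2\min(N,N')\sqrt{N'/N};\,N>0\big\}.
\]
The last step uses the arithmetic--geometric mean inequality and symmetry. Integrating the tail bound gives $E\{\min(t,N')\sqrt{N'}\}\le4c_0\sqrt t$. So \textbf{(H)} holds with $A^2=4c_0$.

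Now let $m=1$ and assume \textbf{(H)}. If $y\le x$ and $F_0(x)\le1/2$, the covariance of $\ind(X\le y)$ and $\ind(X\le x)$ is at least $F_0(y)/2$. Therefore $F_0(y)^2N_-(y)/4\le A^2F_0(y)$. The same argument with $\ind(X\ge y)$ bounds $P(X\ge y)N_+(y)$, which proves \eqref{eq:muck}. Finally assume \eqref{eq:muck}. The set $\{N_->t\}$ is a left half-line on which $F_0\le c/t$, so its probability is at most $c/t$. The set $\{N_+>t\}$ is handled symmetrically, and the tail bound for $N$ follows.

(iii) We check \eqref{eq:muck}. Let $x_0=\inf\{x:F_0(x)>1/2\}$. Since $N_+(y)$ is comparable to $(y-x_0)_+$, the second term is bounded exactly when $1-F_0(x)=O(1/x)$. For $y\le x_0$ with $F_0(y)>0$ we have $N_-(y)=\int_y^{x_0}F_0^{a-1}\dd x$, and $F_0(y)N_-(y)\le x_0-y$. We may therefore assume that $F_0>0$ everywhere.

If $a\ge1$, then $F_0(y)N_-(y)\ge F_0(y)^a(x_0-y)$, which gives necessity. Inserting the tail bound in the integral gives sufficiency.

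If $0<a<1$, the reverse inequality holds and gives sufficiency. Conversely, $F_0N_-\le c$ implies $-N_-'\ge(N_-/c)^{1-a}$ almost everywhere. Hence $N_-(y)\ge c'(x_0-y)^{1/a}$, and $F_0\le c/N_-$ gives necessity.

If $a=0$, sufficiency follows by summing a geometric series. Conversely, $F_0N_-\le c$ implies $-N_-'\ge N_-/c$. For $\ell\ge1$ this gives
\[
c/F_0(y-\ell)\ge N_-(y-\ell)\ge e^{(\ell-1)/c}N_-(y-1)\ge e^{(\ell-1)/c}/F_0(y),
\]
and we take $\ell$ large.

In all cases the tail bounds make $F_0^{1+a}$ integrable at $-\infty$ and $(1-F_0)^2$ integrable at $+\infty$. Since $F_0(X)>0$ almost surely, \eqref{eq:finite} follows. \hfill$\square$

\medskip
We record a consequence for later use. Since $|K(y,x)|\le\ind_{O_x}(y)F_0(x)^{b-1}+2q(x)$ on $S$, part (ii) gives
\begin{equation}\label{eq:weak}
P\{\|K(X,\cdot)\|>t\}\le c/t^2\qquad\text{if $m=1$ and \textbf{(H)} holds}.
\end{equation}

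\subsection{Proof of Theorem~\ref{thm:consistency}}

The triangle inequality, \eqref{eq:compare} and \eqref{eq:estimator} yield
\begin{equation}\label{eq:basic}
\rho(F_{\hth},F_0)^2\le c\,\D(G_n,F_{\hth})+c\,\D(G_n,F_0)\le2c\,\D(G_n,F_0)+o_P(1/n).
\end{equation}
This proves the assertion under \textbf{(T)}. Next, $ED(G_n(x),F_0(x))$ tends to zero for each $x$, and by convexity it is at most its value at $n=1$. If $E\D(G_1,F_0)<\infty$, dominated convergence gives $E\D(G_n,F_0)\to0$. If $m=1$ and \textbf{(H)} holds, then $E\|K(X,\cdot)\|<\infty$ by \eqref{eq:weak}. The law of large numbers in $L_2(\mu)$ gives $\|Y_n\|=o_P(\sqrt n)$, and \eqref{eq:upper} applies. The final assertion is immediate. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:normality}}

Given $\delta>0$, call a sequence of random functions $R_n$ \emph{negligible} if
\[
\sup_{|h|\le\delta\sqrt n}\frac{|R_n(h)|}{1+|h|^2}=o_P(1).
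\]

\begin{lemma}\label{lem:chain}
Let $f_\theta$, $|\theta|\le\delta$, be centered functions with $f_0=0$ and $\|f_\theta\|_2=o(|\theta|)$. Suppose that
\[
\|f_\theta-f_{\theta'}\|_2\le c|\theta-\theta'|,\qquad|f_\theta-f_{\theta'}|\le M|\theta-\theta'|,\qquad P\{M(X)>t\}\le c/t^2.
\]
Then $\sum_{i=1}^nf_{h/\sqrt n}(X_i)$ is negligible.
\end{lemma}

\begin{proof}
Fix $J\ge1$, and let $S_n(h)$ be the sum restricted to the indices with $M(X_i)\le J\sqrt n$. With probability at least $1-c/J^2$, no index is removed. Put $g=f_{h/\sqrt n}-f_{h'/\sqrt n}$. The increment $S_n(h)-S_n(h')$ has summands bounded by $J|h-h'|$ and variance at most $n\|g\|_2^2$. Its mean has absolute value
\[
n\big|Eg\ind(M>J\sqrt n)\big|\le c\sqrt n\|g\|_2.
\]
Taking $h'=0$ shows that $S_n(h)=o_P(1)$ for each $h$. Rosenthal's inequality gives
\[
E|S_n(h)-S_n(h')|^{p+1}\le c_J|h-h'|^{p+1}.
\]
By Kolmogorov's chaining bound \citep[Theorem~2.2.4]{vw1996}, $S_n$ is asymptotically equicontinuous on each ball, and $E\sup_{|h|\le r}|S_n(h)|\le c_Jr$ for all $r$. So $S_n\to0$ in probability, uniformly on balls. Summing over the shells $2^jr<|h|\le2^{j+1}r$ gives $E\sup_{|h|>r}|S_n(h)|/|h|^2\le4c_J/r$. Let $n$, $r$ and $J$ tend to infinity in this order.
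\end{proof}

\emph{Step 1: an exact decomposition.} Let $\bar F_\theta$ be the median of $F_0/2$, $F_\theta$ and $2F_0$. On $S$, define
\[
\bar\xi_\theta=F_0^{1-b}\int_{F_0}^{\bar F_\theta}t^{a-1}\dd t,\qquad
\gamma_\theta=\ind(F_\theta>2F_0)\int_{2F_0}^{F_\theta}t^{a-1}\dd t,\qquad
\epsilon_\theta=\min\Big(1,\Big|\frac{F_\theta}{F_0}-1\Big|\Big).
\]
Off $S$, set $\bar\xi_\theta=\gamma_\theta=0$ and $\epsilon_\theta=1$. Put $d_\theta=D(F_0,\bar F_\theta)+(F_\theta^{1+a}-\bar F_\theta^{1+a})/(1+a)$. Splitting the integral $\int_{F_0}^{F_\theta}(t-G_n)t^{a-1}\dd t$ at $\bar F_\theta$ gives, almost everywhere,
\begin{equation}\label{eq:decomp}
D(G_n,F_\theta)-D(G_n,F_0)=d_\theta-n^{-1/2}Y_n\bar\xi_\theta+G_n\lambda_\theta-G_n\gamma_\theta.
\end{equation}

\emph{Step 2: deterministic bounds.} With constants that are locally bounded in $a>-1$,
\begin{equation}\label{eq:point1}
|d_\theta-\tfrac12\xi_\theta^2|+F_0\gamma_\theta+(\bar\xi_\theta-\xi_\theta)^2\le c\epsilon_\theta\xi_\theta^2,\qquad
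(F_0^{1-b}\gamma_\theta)^2\le c\epsilon_\theta\xi_\theta^2\ \text{ if }a\le1.
\end{equation}
In addition,
\begin{equation}\label{eq:point2}
F_0\lambda_\theta+\gamma_\theta^{(1+a)/a}\le c\epsilon_\theta\xi_\theta^2\qquad\text{if }a>0.
\end{equation}
Indeed, where $F_\theta/F_0\in[1/2,2]$ we have $\lambda_\theta=\gamma_\theta=0$, and the bounds follow by expanding in $F_\theta/F_0$ around $1$. Elsewhere $\epsilon_\theta\ge1/2$ and $\max(F_0,F_\theta)^{1+a}\le c\xi_\theta^2$, and every left-hand side is at most $c\max(F_0,F_\theta)^{1+a}$. For the terms with $\gamma_\theta$ in \eqref{eq:point1}, use $F_0t^{a-1}\le t^a$ and, if $a\le1$, $F_0^{1-b}t^{a-1}\le t^{b-1}$, both for $t\ge F_0$.

Differentiating $\bar\xi_\theta$ and $F_0\gamma_\theta$ as functions of $\xi_\theta$ also gives
\begin{equation}\label{eq:point3}
|\bar\xi_\theta-\bar\xi_{\theta'}|\le c|\xi_\theta-\xi_{\theta'}|,\qquad
F_0|\gamma_\theta-\gamma_{\theta'}|\le c(|\xi_\theta|+|\xi_{\theta'}|)\,|\xi_\theta-\xi_{\theta'}|.
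\end{equation}

Off $S$ we have $\xi_\theta\ge0$ for all $\theta$, so \textbf{(C1)} forces $\eta=0$ almost everywhere there. As $\theta\to0$, it follows that $\epsilon_\theta\to0$ in measure with respect to the finite measure $|\eta|^2d\mu$. Hence
\[
\int\epsilon_\theta\xi_\theta^2\dd\mu\le2|\theta|^2\int\epsilon_\theta|\eta|^2\dd\mu+2\|\xi_\theta-\theta^\top\eta\|^2=o(|\theta|^2).
\]
By \eqref{eq:point2}, \eqref{eq:C2strong} is therefore automatic when $a>0$. By \eqref{eq:point1}, there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, near $0$,
\begin{equation}\label{eq:omega}
\Big|\int d_\theta\dd\mu-\tfrac12\theta^\top I_a\theta\Big|+\int(F_0\gamma_\theta+\epsilon_\theta\xi_\theta^2)\dd\mu
+\|\bar\xi_\theta-\theta^\top\eta\|^2+\|\xi_\theta-\theta^\top\eta\|^2\le\omega(|\theta|)|\theta|^2.
\end{equation}
Let $\iota$ be the smallest eigenvalue of $I_a$. Choose $\delta$ so that $\omega(\delta)\le\iota/4$, and so that \eqref{eq:omega} and, if assumed, \textbf{(L)} hold for $|\theta|\le\delta$. Put $w_n(h)=\omega(|h|/\sqrt n)|h|^2$. Then $w_n\to0$ uniformly on balls, and $w_n^r$ is negligible for $0<r<1$.

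\emph{Step 3: expansion of the criterion.} Write $\theta=h/\sqrt n$ and $\Delta_n(h)=n\{\D(G_n,F_\theta)-\D(G_n,F_0)\}$. Integrating \eqref{eq:decomp} gives
\begin{equation}\label{eq:expansion}
\Delta_n=Q_n+L_n+R_{n0}-R_{n1}-R_{n2},\qquad|R_{n0}|\le w_n,
\end{equation}
where, with $W_n=\int Y_n\eta\dd\mu$,
\begin{align*}
Q_n(h)&=\tfrac12h^\top I_ah-h^\top W_n,&L_n(h)&=n\int G_n\lambda_\theta\dd\mu\in[0,\infty],\\
R_{n1}(h)&=\sqrt n\int Y_n(\bar\xi_\theta-\theta^\top\eta)\dd\mu,&R_{n2}(h)&=n\int(G_n-F_0)\gamma_\theta\dd\mu.
\end{align*}
Condition \textbf{(H)} holds in both cases of the theorem. So $\psi=H^*\eta$ is centered and square integrable, and $W_n=n^{-1/2}\sum_i\psi(X_i)$ converges in law to $N_p(0,B_a)$. For fixed $h$, \textbf{(C2)} or \eqref{eq:C2strong} gives
\[
E\min\{1,L_n(h)\}\le nE\min\Big\{1,\int G_1\lambda_\theta\dd\mu\Big\}\to0.
\]
We now show that $R_{n1}$ and $R_{n2}$ are negligible.

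Under \textbf{(T)}, Proposition~\ref{prop:conditions}(i) and the inequality $|z-t|^b\le|z^b-t^b|$ for $b>1$ give
\begin{equation}\label{eq:pathwise}
\|Y_n\|=O_P(1),\qquad\text{and}\qquad n\int|G_n-F_0|^{1+a}\dd\mu=O_P(1)\ \text{ if }a>1.
\end{equation}
By the Cauchy--Schwarz inequality, $|R_{n1}|\le\|Y_n\|w_n^{1/2}$. If $a\le1$, then likewise $|R_{n2}|\le c\|Y_n\|w_n^{1/2}$ by \eqref{eq:point1}. If $a>1$, H\"older's inequality and \eqref{eq:point2} give $|R_{n2}|\le O_P(1)w_n^{a/(1+a)}$. All these bounds are negligible.

Under \textbf{(H)} and \textbf{(L)}, we have $R_{n1}(h)=\sum_if_\theta(X_i)$ with $f_\theta=H^*(\bar\xi_\theta-\theta^\top\eta)$. The $L_2$ conditions of Lemma~\ref{lem:chain} follow from the boundedness of $H^*$, \eqref{eq:point3} and \eqref{eq:omega}. If $m\ge2$, take $M(y)=c\int|K(y,\cdot)|(\Lambda+|\eta|)\dd\mu$, which is square integrable. If $m=1$, take $M(y)=c\|K(y,\cdot)\|$ and use \eqref{eq:weak}. The lemma shows that $R_{n1}$ is negligible.

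For the other remainder, write
\[
R_{n2}(h)=|h|^2\int_S(G_n/F_0-1)\varphi_\theta\dd\mu,\qquad\varphi_\theta=F_0\gamma_\theta/|\theta|^2,\quad\varphi_0=0.
\]
On $S$, $E|G_n/F_0-1|$ is at most $2$ and tends to zero. Therefore $\int_S|G_n/F_0-1|\,|\varphi|\dd\mu=o_P(1)$ for each $\varphi\in L_1(\mu)$. If $m\ge2$ this suffices, because $0\le\varphi_\theta\le c\Lambda^2$. If $m=1$, then \eqref{eq:point3} and \eqref{eq:omega} show that $\theta\mapsto\varphi_\theta$ is continuous from the closed ball into $L_1(\mu)$. Its range is compact, so a finite net and \eqref{eq:daniels} make the convergence uniform in $\theta$.

\emph{Step 4: the minimizer.} Let $\widehat h=\sqrt n\,\hth$. Since $L_n\ge0$, \eqref{eq:estimator} and \eqref{eq:expansion} give, with probability tending to one,
\[
o_P(1)\ge\Delta_n(\widehat h)\ge\{\iota/4-o_P(1)\}|\widehat h|^2-|W_n||\widehat h|-o_P(1).
\]
Hence $\widehat h=O_P(1)$. For every fixed finite set $\Gamma\subset\R^p$,
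\[
Q_n(\widehat h)\le\Delta_n(\widehat h)+o_P(1)\le\min_\Gamma\Delta_n+o_P(1)=\min_\Gamma Q_n+o_P(1).
\]
Put $h_n^*=I_a^{-1}W_n$. Since $2\{Q_n(h)-Q_n(h_n^*)\}=(h-h_n^*)^\top I_a(h-h_n^*)$, we obtain
\[
|\widehat h-h_n^*|^2\le c\min_{h\in\Gamma}|h-h_n^*|^2+o_P(1).
\]
The sequence $h_n^*$ is tight. Taking for $\Gamma$ a fine grid in a large ball shows that $\widehat h-h_n^*=o_P(1)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:necessity}}

For centered $s$ with $\|s\|_\infty\le1/2$, let $F[s]$ be the CDF of $(1+s)\dd F_0$. On $S$ we have $F[s]=F_0(1+u)$, where $u=Hs/F_0^b$ and $|u|\le\|s\|_\infty$. Expanding in $u$ gives
\begin{equation}\label{eq:tilt}
(F[s]^b-F_0^b)/b=Hs\,\{1+O(\|s\|_\infty)\}
\end{equation}
uniformly, and
\begin{equation}\label{eq:tiltcrit}
\big|n\{\D(G_n,F[s])-\D(G_n,F_0)\}+\sqrt n\,T_n(s)\big|\le c\,n\,V_n(Hs),
\end{equation}
where
\[
T_n(s)=\int Y_n\,Hs\dd\mu=\frac1{\sqrt n}\sum_{i=1}^nH^*Hs(X_i),\qquad V_n(e)=\int_S(1+G_n/F_0)e^2\dd\mu.
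\]
Note that $EV_n(e)=2\|e\|^2$. By \eqref{eq:absK}, $|Hs|\le2\|s\|_\infty q$ and $E|Y_n|\le2\sqrt n\,q$. Hence
\begin{equation}\label{eq:small}
\sup_{\|s\|_\infty\le2/n}\sqrt n\,|T_n(s)|=O_P(1).
\end{equation}

(i) If \textbf{(H)} fails, Fatou's lemma shows that it already fails on bounded functions. So there are bounded centered $s_k$ with
\[
\|Hs_k\|=4^{-k},\qquad\|s_k\|_2\le16^{-k}k^{-2}.
\]
Put $\sigma_k=s_1+\cdots+s_k$, and choose the sign of $s_k$ so that $\int H\sigma_{k-1}Hs_k\dd\mu\ge0$. By \eqref{eq:dual},
\[
k^2\le\|Hs_k\|^2/\|s_k\|_2\le\|H^*H\sigma_k\|_2\le\infty.
\]
The concentration inequality of \citet{esseen1968} states that independent and identically distributed variables $\zeta_i$ satisfy, with an absolute constant $c$,
\[
P\Big(\Big|\sum_{i=1}^n\zeta_i\Big|\le r\Big)\le c\,r\big[nE\min\{(\zeta_1-\zeta_2)^2,r^2\}\big]^{-1/2}.
\]
Taking $r=k^{3/2}\sqrt n$, we get, for each $k$ and all sufficiently large $n$,
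\begin{equation}\label{eq:anti}
P\{|T_n(\sigma_k)|\le k^{3/2}\}\le ck^{-1/2}.
\end{equation}

Set $n_0=1$, and choose $\tau_1,n_1,\tau_2,n_2,\ldots$ in turn. Take $\tau_k>0$ with $\tau_k\|s_k\|_\infty\le2^{-k-1}/n_{k-1}$. Then take $n_k>\max(n_{k-1},k^4)$ so large that \eqref{eq:anti} holds and
\[
(2k)^3\sum_{j\le k}\|s_j\|_\infty\tau_j^{-2}\le\sqrt{n_k}.
\]
Define the model by
\[
F_\theta=F[g_\theta],\qquad g_\theta=\sum_{k\ge1}\tau_k\sin(\theta/\tau_k)\,s_k.
\]
The series converges uniformly, $\|g_\theta\|_\infty\le1/2$, and $\|g_\theta\|_\infty\to0$ as $\theta\to0$. Thus $\lambda_\theta=0$, which gives \textbf{(C2)}. With $\Lambda_0=\sum_k|Hs_k|\in L_2(\mu)$ we have $|Hg_\theta-Hg_{\theta'}|\le\Lambda_0|\theta-\theta'|$, which gives \textbf{(L)}. By \eqref{eq:tilt} and dominated convergence, \textbf{(C1)} holds with $\eta=\sum_kHs_k$, whose norm is at least $1/4-1/12$.

Let $n=n_k$, $|h|\le2k$ and $\theta=h/\sqrt n$. Our choices ensure that
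\[
\|g_\theta-\theta\sigma_k\|_\infty\le|\theta|^3\sum_{j\le k}\|s_j\|_\infty\tau_j^{-2}+\sum_{j>k}\tau_j\|s_j\|_\infty\le2/n.
\]
Also $nV_n(Hg_\theta)\le4k^2V_n(\Lambda_0)$. By \eqref{eq:tiltcrit} and \eqref{eq:small}, as $k\to\infty$,
\[
\Delta_n(h)=-hT_n(\sigma_k)+O_P(k^2)\qquad\text{uniformly in }|h|\le2k.
\]
Consequently,
\[
\inf_{|h|\le k}\Delta_n(h)-\min\{\Delta_n(2k),\Delta_n(-2k)\}\ge k|T_n(\sigma_k)|-O_P(k^2).
\]
By \eqref{eq:anti}, the right side tends to infinity in probability. The points $\pm2k/\sqrt{n_k}$ eventually lie in $\mathcal N$. Hence every sequence of minimizers satisfies $P(\sqrt{n_k}\,|\widehat\theta_{n_k}|>k)\to1$.

(ii) By part (i) we may assume \textbf{(H)}. Since \textbf{(T)} fails, $\mu\{0<F_0<1\}>0$, and so $H\ne0$. Choose a bounded centered $s_0$ with $Hs_0\ne0$. Put $F_\theta^\circ=F[\theta s_0]$ on $\Theta=\{|\theta|\le1/(4\|s_0\|_\infty)\}$. By \eqref{eq:tilt}, this model satisfies \textbf{(C1)}, and $\rho(F_\theta^\circ,F_0)\le c_0|\theta|$ for some $c_0$. By \eqref{eq:tiltcrit}, uniformly in $h$,
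\begin{equation}\label{eq:base}
n\big|\D(G_n,F^\circ_{h/\sqrt n})-\D(G_n,F_0)\big|\le O_P(1)(|h|+h^2).
\end{equation}
We shall modify this model by mixing in empirical CDFs. Three facts are needed. Write $M_t(F,G)=(1-t)F+tG$ for $0<t<1$.

First, by homogeneity and compactness there is $c_t>0$ such that
\begin{equation}\label{eq:mix1}
\rho(M_t(F,G),F)\ge c_t\,\rho(G,F).
\end{equation}
Second, with $M_v=M_v(F,G)$, we have $\partial_vD(G,M_v)=-(1-v)\{\partial_vM_v^b/b\}^2$. Integrating over $[0,t]$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mix2}
\D(G,M_t)+\frac{1-t}{t}\rho(M_t,F)^2\le\D(G,F).
\end{equation}
Third, let $S'$ have finite measure, with $F_0$ bounded away from zero on it. The difference $D(G_n,F)-D(G_n,F_0)$ is at least $-\int_F^{F_0}t^a\dd t$ where $F\le F_0$, and at least $-\int_{F_0}^Ft^{a-1}\dd t$ where $F\ge F_0$. Hence, for every CDF $F$,
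\begin{equation}\label{eq:lsc}
\D(G_n,F)\ge\int_{S'}D(G_n,F_0)\dd\mu-c_{S'}\,\rho(F,F_0).
\end{equation}

By Proposition~\ref{prop:conditions}(i), there is $\varepsilon>0$ such that, for each $r$, $P\{\sqrt n\rho(G_n,F_0)>r\}\ge\varepsilon$ for infinitely many $n$. We can therefore choose $n_k$, $k\ge2$, recursively, so that the intervals $J_k=(k/\sqrt{n_k},2k/\sqrt{n_k})\subset\Theta$ tend to $0$, each lies to the left of its predecessor, and the following hold with $n=n_k$.
\begin{enumerate}
\item[(a)] With probability at least $\varepsilon$, $\rho(M_{k^{-3}}(F_\theta^\circ,G_n),F_\theta^\circ)>n^{-1/2}$ for all $\theta\in J_k$.
\item[(b)] With probability at least $1-1/k$, $\D(G_n,F)\ge\D(G_n,F_0)-1/n$ for every CDF $F$ with $\rho(F,F_0)\le(c_0+1)\sup J_{k+1}$.
\end{enumerate}
Property (a) uses \eqref{eq:mix1} and $\rho(F_\theta^\circ,F_0)\le2c_0k/\sqrt n$. For (b), choose $S'$ in \eqref{eq:lsc} large, and then choose $n_{k+1}$ large.

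Use a Borel surjection of $J_k$ onto $\R^{mn_k}$ to index all empirical CDFs of $n_k$ points as $G^\theta$, $\theta\in J_k$. For $\theta\in J_k$, set $F_\theta=M_t(F_\theta^\circ,G^\theta)$, where $t$ is the largest number in $[0,k^{-3}]$ for which $\rho(F_\theta,F_\theta^\circ)\le n_k^{-1/2}$. For all other $\theta$, set $F_\theta=F_\theta^\circ$. Since $\rho(F_\theta,F_\theta^\circ)\le|\theta|/k$ on $J_k$, the new model satisfies \textbf{(C1)}. Since $F_\theta\ge F_0/2$, it satisfies \textbf{(C2)}.

Let $n=n_k$. By \eqref{eq:base} and (b), $\inf_{|h|\le k}\Delta_n(h)\ge-O_P(k^2)$. On the event in (a), take $\theta\in J_k$ with $G^\theta=G_n$. Since $\rho(G_n,F_\theta^\circ)$ is finite, the distance of the mixture from $F_\theta^\circ$ is continuous in $t$. So $\rho(F_\theta,F_\theta^\circ)=n^{-1/2}$. Now \eqref{eq:mix2} and \eqref{eq:base} give
\[
\Delta_n(\sqrt n\,\theta)\le-(k^3-1)+O_P(k^2).
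\]
Hence $\liminf_kP(\sqrt{n_k}\,|\widehat\theta_{n_k}|>k)\ge\varepsilon$ for every sequence of minimizers. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:power}}

We show that the proof of Theorem~\ref{thm:normality} under \textbf{(T)} is uniform over the powers $a'\in[a_0,1]$. Primed quantities refer to $a'$ and unprimed ones to $a_0$. Put $r=(a'-a_0)/2\in[0,1)$. The integral representations of $\xi_\theta$ and $\lambda_\theta$ give
\[
|\xi_\theta'|\le|\xi_\theta|,\qquad|\xi_\theta'-F_0^r\xi_\theta|\le\epsilon_\theta|\xi_\theta|,\qquad\lambda_\theta'\le\lambda_\theta,
\]
and clearly $Y_n'=F_0^rY_n$. So \textbf{(C1)} holds with $\eta'=F_0^r\eta$, and a single $\omega$ serves in \eqref{eq:omega} for all $a'$. Also $\|Y_n'\|\le\|Y_n\|$ and $L_n'\le L_n$. The matrix $I_{a'}=\int F_0^{2r}\eta\eta^\top\dd\mu$ is positive definite and continuous in $a'$. Steps 3 and 4 therefore apply with $a'=\widehat a_n$. Finally, the vectors $W_n$ belonging to $\widehat a_n$ and to $a$ differ by at most
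\[
\|Y_n\|\,\big\|(F_0^{\widehat a_n-a_0}-F_0^{a-a_0})|\eta|\big\|=o_P(1).
\]
This proves the corollary. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:copula}}

Let $G_n$ be the empirical CDF of the $U_i$. Put $\alpha_n=\sqrt n(G_n-C_0)$, with margins $\alpha_{nj}$. Let $v_{nj}(t)$ be the order statistic of rank $\lfloor(n+1)t\rfloor$ in the $j$th coordinate, with value $0$ for rank $0$. Write $v_n(u)=(v_{nj}(u_j))_j$. On $(0,1)^m$ we have $\hC=G_n\circ v_n$. Moreover,
\[
\delta_n=\max_j\sup_t|v_{nj}(t)-t|=O_P(n^{-1/2}),\qquad\|\hC-C_0\|_\infty=O_P(n^{-1/2}).
\]
Put $\tC=\min(\hC,2C_0)$ if $a>0$, and $\tC=\hC$ if $a\le0$. Define $Y_n$, $W_n$ and $L_n$ with $\tC$ in place of $G_n$.

The proof of Theorem~\ref{thm:normality} under \textbf{(T)} derives $\sqrt n\,\hth=I_a^{-1}W_n+o_P(1)$ from three properties: the estimated CDF vanishes off $S$, \eqref{eq:pathwise} holds, and $L_n(h)=o_P(1)$ for each $h$. We verify these for $\tC$, show that passing from $\tC$ to $\hC$ changes $\Delta_n$ negligibly, and then linearize $W_n$.

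\emph{The case $a>0$.} Let $\beta=\min(b,1)\in(1/2,1]$. We claim that
\begin{equation}\label{eq:root}
\zeta_n=\sqrt n\,\|\hC^\beta-C_0^\beta\|=O_P(1).
\end{equation}
The maximal inequality for Vapnik--Chervonenkis classes \citep[Proposition~2.1]{gine2001} gives, for $0<t\le1$,
\[
E\sup_{C_0\le t}|G_n-C_0|\le c\Big\{\sqrt{t\log(e/t)/n}+\log(e/t)/n\Big\}.
\]
On $\{t/2<C_0\le t\}$ use $|G_n^\beta-C_0^\beta|\le C_0^{\beta-1}|G_n-C_0|$, and sum over $t=2^{-k}\ge1/n$. On $\{C_0\le1/n\}$ use $|G_n^\beta-C_0^\beta|\le|G_n-C_0|^\beta$. Since $\beta>1/2$, this yields $\|G_n^\beta-C_0^\beta\|_\infty=O_P(n^{-1/2})$.

It remains to bound $C_0^\beta\circ v_n-C_0^\beta$. Let $g$ be the restriction of $C_0$ to any line parallel to a coordinate axis. Then $0\le g'\le1$, so $f=g^\beta$ is absolutely continuous and
\[
\int_0^1f'^2\dd t\le\int_{g>0}g^{2\beta-2}g'\dd t\le\frac1{2\beta-1}.
\]
By the Cauchy--Schwarz inequality and Fubini's theorem,
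\[
\int_0^1\{f(v_{nj}(t))-f(t)\}^2\dd t\le\delta_n\int_0^1\int_{|s-t|\le\delta_n}f'(s)^2\dd s\dd t\le\frac{2\delta_n^2}{2\beta-1}.
\]
Changing one coordinate at a time gives $\|C_0^\beta\circ v_n-C_0^\beta\|\le c\delta_n$. This proves \eqref{eq:root}.

Clearly $\tC=0$ off $S$. Since $|Y_n|\le c\sqrt n|\hC^\beta-C_0^\beta|$ and $|\tC-C_0|\le|\hC-C_0|$, \eqref{eq:pathwise} holds. Also $L_n(h)\le2n\int C_0\lambda_\theta\dd u\to0$.

Passing from $\tC$ to $\hC$ adds the term $-(n/a)\int(\hC-\tC)(C_\theta^a-C_0^a)\dd u$ to $\Delta_n$. The integrand vanishes off $\Omega_n=\{\hC>2C_0\}$. On $\Omega_n$,
\[
\hC\le c|\hC^\beta-C_0^\beta|^{1/\beta},\qquad|C_\theta^a-C_0^a|\le c|\xi_\theta|^{2-1/\beta}.
\]
By H\"older's inequality and \eqref{eq:omega}, the added term is bounded in absolute value by
\[
c\,\zeta_n^{1/\beta}\Big\{|h|\,\big\||\eta|\ind_{\Omega_n}\big\|+w_n(h)^{1/2}\Big\}^{2-1/\beta}.
\]
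This is negligible, because $0<2-1/\beta\le1$, $\Omega_n\subseteq\{C_0\le\|\hC-C_0\|_\infty\}$, and $\eta=0$ off $S$.

\emph{The case $a\le0$.} The left tail decreasing property gives $C_0\ge\Pi$. So $S$ has full measure and $\int C_0^a\dd u<\infty$. For $J\ge1$, let $u^J$ have coordinates $\min(Ju_j,1)$. The same property gives $C_0(u^J)\le J^mC_0(u)$.

Let $E_J$ be the event that $v_n(u)\le u^J$ for all $u$. Representing uniform order statistics as ratios of exponential partial sums shows that $\liminf_nP(E_J)\to1$ as $J\to\infty$. On $E_J$ we have $\hC(u)\le G_n(u^J)$. Hence, by \eqref{eq:C2strong},
\[
E\{L_n(h);E_J\}\le J^mn\int C_0\lambda_\theta\dd u\to0.
\]
Changing the $j$th coordinate from $u_j$ to $t$ changes $C_0$ by at most the fraction $|t-u_j|/u_j$ of its value. Therefore, on $E_J$,
\[
\sqrt n\,|\hC(u)-C_0(u)|\le\sup_{v\le u^J}|\alpha_n(v)|+J^mC_0(u)\sum_j\frac{\sqrt n\,|v_{nj}(u_j)-u_j|}{u_j}.
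\]
For a Vapnik--Chervonenkis class, the second moment of the supremum of the empirical process is at most a constant times that of the envelope \citep[Theorem~2.14.1]{vw1996}. So the first term has second moment at most $cC_0(u^J)$. The moments of the beta distribution give $nE\{v_{nj}(t)-t\}^2\le2t$, and $C_0(u)\le u_j$. It follows that $E(\|Y_n\|^2;E_J)\le c_J\int C_0^a\dd u$. Letting $J\to\infty$ gives \eqref{eq:pathwise} and $L_n(h)=o_P(1)$.

In both cases $n\D(\hC,C_0)=O_P(1)$. For $a>0$ this follows from \eqref{eq:compare} and \eqref{eq:root}, and for $a\le0$ from the pointwise bound preceding \eqref{eq:daniels}. The argument for \eqref{eq:basic} now proves the first assertion.

\emph{Linearization.} Put $\mathbb C_n(u)=\alpha_n(u)-\sum_j\dot C_{0,j}(u)\alpha_{nj}(u_j)$ and $Y_n^0=\mathbb C_nC_0^{b-1}\ind_S$. Then
\[
E\|Y_n^0\|^2\le c\int_SC_0^{a-1}\Big(C_0+\sum_j\dot C_{0,j}^2u_j\Big)\dd u<\infty.
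\]
For $a>0$, finiteness follows from $\dot C_{0,j}\le1$ and $\int\ind_SC_0^{a-1}\dot C_{0,j}\dd u_j\le1/a$. For $a\le0$, it follows from $u_j\dot C_{0,j}\le C_0$. In particular, $\psi^{rank}$ is centered and square integrable, and
\[
\int Y_n^0\eta\dd u=n^{-1/2}\sum_i\psi^{rank}(U_i).
\]

By Rademacher's theorem, $C_0$ is differentiable at almost every $u$. Fix such a point. The process $\alpha_n$ is asymptotically equicontinuous, and $\sqrt n\{v_{nj}(u_j)-u_j\}=-\alpha_{nj}(u_j)+o_P(1)$. Hence
\[
\sqrt n\{\hC(u)-C_0(u)\}=\alpha_n(v_n(u))+\sqrt n\{C_0(v_n(u))-C_0(u)\}=\mathbb C_n(u)+o_P(1).
\]
The difference $\sqrt n(\hC-C_0)-\mathbb C_n$ is $O_P(1)$ in the essential supremum norm. By Fubini's theorem and bounded convergence, it is $o_P(1)$ in $L_2$.

Fix $\varepsilon>0$. On $\{C_0\ge\varepsilon\}$ we have $\tC=\hC$ with probability tending to one, so $\|(Y_n-Y_n^0)\ind(C_0\ge\varepsilon)\|=o_P(1)$. The rest of the cube contributes at most
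\[
(\|Y_n\|+\|Y_n^0\|)\,\big\||\eta|\ind(0<C_0<\varepsilon)\big\|
\]
to $|\int(Y_n-Y_n^0)\eta\dd u|$. Letting $\varepsilon\downarrow0$ gives $W_n=n^{-1/2}\sum_i\psi^{rank}(U_i)+o_P(1)$. \hfill$\square$

\end{document}
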